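# A lower bound on the stopping radius for pseudomonotone polynomial variational inequalities of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extragradient methods of Wang, Xiu and Zhang and of Chen reveal that a continuous pseudomonotone variational inequality has no solution by diverging to infinity. We ask how far the iterates must travel before one may stop and draw this conclusion. We consider unconstrained problems given by a pseudomonotone polynomial mapping on $\mathbb R^n$, $n\ge2$, with degree at most $d$ and integer coefficients of absolute value at most $2^\tau$. For an absolute constant $c$, all $d\ge cn^{10}$ and all $\tau\ge d^c$, the binary logarithm of the least valid stopping radius lies between $\frac{\tau}{cn^8}\left(\frac{d}{cn^{10}}\right)^{n-1}$ and $2n\tau d^{n-1}$. In particular, the radius is doubly exponential in $n$ for some $d$ and $\tau$ polynomial in $n$. A second version of the construction shows that, when the degree may grow, the logarithm of the norm of the solution is not bounded by any polynomial in the sparse encoding length. Hence the solution bound of Slot, Steurer and Wiedmer for convex polynomials does not extend to pseudomonotone polynomial mappings.

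**MSC:** 90C33; 47H05; 90C60

**Keywords:** variational inequalities; extragradient method; solution existence; pseudomonotone mapping; lower bound

## 1 Introduction

Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F$ assign a nonempty subset of $\mathbb R^n$ to each point. The generalized variational inequality asks for $x^*\in X$ and $\omega^*\in F(x^*)$ with

$$\langle\omega^*,x-x^*\rangle\ge0,\quad\forall x\in X.\tag{1.1}$$

We write $X^*$ for the set of such $x^*$. When $F$ is single-valued and $X=\mathbb R^n$, the problem is the equation $F(x)=0$. Our examples are of this simplest kind, so the lower bounds also apply to the general problem.

Solvability of (1.1) can be studied through existence theorems; see [1], and [2, 3] for polynomial data. It can also be read from the behavior of an algorithm, an approach that goes back to Sun [4]. For continuous pseudomonotone mappings, Wang, Xiu and Zhang [5] gave an extragradient method whose iterates move steadily away from the starting point and diverge exactly when $X^*=\emptyset$. Chen [6] extended it to multi-valued mappings and closed by pointing to the difficulty of terminating it.

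One obstacle to termination is that divergence cannot be observed in finitely many steps. For a finite class of problems, there is a radius beyond which one may safely stop and declare that no solution exists. How large must this radius be for polynomial data?

Earlier work points in two directions. For arbitrary polynomial systems, repeated squaring produces doubly exponential solutions; see [7] for root bounds. The same happens in Khachiyan's convex system $x_i\ge x_{i+1}^2$, $x_n\ge2$ (see [8]). Its associated Karush–Kuhn–Tucker mapping is monotone where the multipliers are nonnegative, so that example depends on the constraints.

Convexity on the whole space rules out this behavior. Let $\operatorname{enc}(f)$ be the sum of the number of variables, the degree, and the bit lengths of the nonzero coefficients of $f$. Slot, Steurer and Wiedmer [8, Theorem 1.1] proved that a convex polynomial $f$ of any degree with rational coefficients, if bounded below, has a minimizer with

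$$\log\|x^*\|\le\operatorname{poly}(\operatorname{enc}(f)).\tag{1.2}$$

Thus $F=\nabla f$ has a small stopping radius. One may ask whether pseudomonotonicity on the whole space, the hypothesis of [5, 6] for unconstrained problems, is enough for such a bound.

We show that it is not. In Theorem 3.1, for each fixed $n\ge2$ and for $d\ge cn^{10}$ and $\tau\ge d^c$, the logarithm of the radius is shown to have exact order $\tau d^{n-1}$. This is the order of the root bounds for systems with no monotonicity at all. In Theorem 3.2, the analogue of (1.2) is shown to fail for pseudomonotone mappings. We know of no earlier lower bound of either kind for mappings that are pseudomonotone on the whole space. The new part is the construction. The matching upper bound applies a standard resultant method [9].

Section 2 recalls the algorithm and some known facts. Section 3 gives the construction and proves the two theorems. Section 4 discusses their scope.

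## 2 Preliminaries

From now on, mappings are single-valued and $X=\mathbb R^n$. The norm $\|\cdot\|$ is Euclidean, and $|a|_+=(1+\|a\|^2)^{1/2}$. The *length* of a polynomial is the sum of the absolute values of its coefficients. Length is subadditive and submultiplicative.

**Definition 2.1** A mapping $F:\mathbb R^n\to\mathbb R^n$ is *pseudomonotone* if, for all $x\ne y$,

$$\langle F(x),y-x\rangle\ge0\implies\langle F(y),y-x\rangle\ge0.$$

It is *strictly pseudomonotone* if the conclusion always holds with strict inequality.

Both properties survive multiplication by a positive function. They also survive setting one variable to zero and deleting the corresponding component. By Minty's lemma [1], a continuous pseudomonotone $F$ satisfies

$$F(x^*)=0\iff\langle F(x),x-x^*\rangle\ge0\ \text{ for all }x.\tag{2.1}$$

In particular, its zero set is convex.

In our setting, the method of [6] started at the origin reads as follows.

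**Algorithm 2.1** Fix $\sigma,\gamma\in(0,1)$ and put $x^0=0$. Given $x^\nu$, stop if $F(x^\nu)=0$. Otherwise let $y^\nu$ be the first of the points $x^\nu-\gamma^iF(x^\nu)$, $i=0,1,\dots$, with $\langle F(y^\nu),F(x^\nu)\rangle\ge\sigma\|F(x^\nu)\|^2$. Let $x^{\nu+1}$ be the projection of $x^0$ onto

$$\{x:\langle x-y^\nu,F(y^\nu)\rangle\le0,\ \langle x-x^\nu,x^0-x^\nu\rangle\le0\}.$$

**Lemma 2.1** [5, 6] *Let $F$ be continuous and pseudomonotone. If $X^*\neq\emptyset$, then $\|x^\nu\|\le\operatorname{dist}(0,X^*)$ for all $\nu$, and the iterates stop at a solution or converge to one. If $X^*=\emptyset$, then $\|x^\nu\|\to\infty$.*

We use a familiar first-order test; compare [10].

**Lemma 2.2** *Let $F$ be continuously differentiable. Suppose that $w\ne0$ and $\langle F(x),w\rangle=0$ imply $\langle F'(x)w,w\rangle>0$. Then $F$ is strictly pseudomonotone.*

*Proof* The function $s\mapsto\langle F(x+sw),w\rangle$ has positive derivative at each of its zeros. If it is nonnegative at $0$, it is therefore positive for $s>0$. □

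**Lemma 2.3** *The resultant of $n+1$ forms of degrees $d_0,\dots,d_n$ in $n+1$ variables is an integer polynomial in their coefficients. It vanishes exactly when the forms have a common nonzero complex root. It is homogeneous of degree $\delta_i=\prod_{j\ne i}d_j$ in the coefficients of the $i$th form. Its length is at most $\prod_iM_i^{2\delta_i}$, where $M_i=\binom{n+d_i}{n}$.*

The first three statements are classical. For the last, there are at most $\prod_iM_i^{\delta_i}$ monomials, and the same number bounds each coefficient by Sombra's height estimate [11].

## 3 Main results

For positive integers $n,d,\tau$, let $\mathcal F(n,d,\tau)$ be the finite set of pseudomonotone polynomial mappings on $\mathbb R^n$ with degree at most $d$ and integer coefficients of absolute value at most $2^\tau$. Put

$$\rho(n,d,\tau)=\max\{\operatorname{dist}(0,X^*):F\in\mathcal F(n,d,\tau),\ X^*\ne\emptyset\}.$$

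Lemma 2.1 immediately gives the following.

**Proposition 3.1** *Add to Algorithm 2.1 the rule "declare $X^*=\emptyset$ as soon as $\|x^\nu\|>R$". The rule is triggered on every unsolvable problem in $\mathcal F(n,d,\tau)$. It makes no false declaration on this class if and only if $R\ge\rho(n,d,\tau)$.*

The plan for bounding $\rho$ from below is as follows. We build a pseudomonotone mapping $H$ on $\mathbb R^{n+1}$ with $\langle H,v\rangle\le-\frac12$ everywhere, where the fixed vector $v$ is extremely close to a coordinate hyperplane. The restriction of $H$ to this hyperplane then has a very remote zero.

The vector $v$ involves numbers $\varepsilon_j=\varepsilon^{D^{j-1}}$, which have too many digits to be used as coefficients. We therefore place $v$ at the end of a decreasing chain of subspaces. Near each subspace, the next number $\varepsilon_j$ can be recovered from the point $x$ itself by a rational function with short coefficients. Away from that subspace, $H$ is designed to tolerate a wrong value of $\varepsilon_j$.

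**Construction 3.1** Fix integers $k,D\ge2$, and let $n=k$ or $n=2^k-1$. For a positive integer $\beta$, put

$$\varepsilon=2^{-\beta},\qquad\varepsilon_j=\varepsilon^{D^{j-1}}\ (1\le j\le k),\qquad K=8k^2+2,\qquad m=Kn.$$

Write $x=(x_0,\dots,x_n)\in\mathbb R^{n+1}$, and split $(x_0,\dots,x_{n-1})$ into consecutive blocks $x^{(1)},\dots,x^{(k)}$. Define mappings $L_j(x;T_1,\dots,T_j)$, linear in $x$, and sets $\Lambda_j$ of linear forms as follows.

*Case A: $n=k$.* Each block is one coordinate. Put $f_x(T)=\sum_{i=0}^nx_iT^i$, and let $L_j$ be the divided difference

$$L_j=f_x[T_1,\dots,T_j]=\sum_{i\ge j-1}x_i\sum_{\alpha_1+\dots+\alpha_j=i-j+1}T_1^{\alpha_1}\cdots T_j^{\alpha_j}.$$

Let $\Lambda_j=\{f_x(\varepsilon_j)\}$, and put $\bar x^{(j)}=x$ for $0\le j\le k$.

*Case B: $n=2^k-1$.* Block $j$ has $2^{k-j}$ coordinates. For $0\le j\le k$, put $\bar x^{(j)}=(x^{(j+1)},\dots,x^{(k)},x_n)$, which also has $2^{k-j}$ coordinates. Let

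$$L_j=x^{(j)}-T_j\bar x^{(j)},$$

and let $\Lambda_j$ consist of the coordinates of $x^{(j)}-\varepsilon_j\bar x^{(j)}$.

In both cases, put $u_j(x)=L_j(x;\varepsilon_1,\dots,\varepsilon_j)$, $u=(u_1,\dots,u_k)$ and $u_{<j}=(u_1,\dots,u_{j-1})$.

Through Lemma 3.5, $C$ denotes a positive number that may change between occurrences. It is independent of $x$ and $\varepsilon$, and it is at most $2^{(nD)^{O(1)}}$ with an absolute implied constant. We assume $\beta\ge(nD)^{c_0}$ for a sufficiently large absolute integer $c_0$. Then each product $C\varepsilon$ below is as small as required.

Since $L_j(x;0)=x^{(j)}$, we have

$$\|u(x)-(x_0,\dots,x_{n-1})\|\le C\varepsilon\|x\|.\tag{3.1}$$

So the kernel of $u$ is spanned by a vector $v$ with $v_n=1$ and $\|v\|\le2$. In Case A, $f_v(T)=\prod_j(T-\varepsilon_j)$. In Case B, $v^{(j)}=\varepsilon_j\bar v^{(j)}$. In both cases,

$$0<|v_0|=\varepsilon_1\cdots\varepsilon_k\le\varepsilon\,\varepsilon_k.\tag{3.2}$$

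Moreover,

$$|\lambda(x)|\le C\|u_{<j}(x)\|\qquad(\lambda\in\Lambda_i,\ i<j).\tag{3.3}$$

This is Newton's interpolation formula in Case A, and it is immediate in Case B.

We first define the mapping that will tolerate errors. For $t=(t_1,\dots,t_k)\in\mathbb R^n$, with the same block sizes, put

$$r_j=1+\sum_{i\le j}\|t_i\|^2,\qquad y_j=r_j^{\,k+1-j},\qquad Y=\max_jy_j,\qquad S_a=\sum_jy_j^a.$$

Each $y_j$ is convex, and $1\le r_k\le Y\le r_k^k$. With $p=8k$ and $\kappa=1/(8k^3p^2)$, let

$$\phi(t)=\frac{\sum_jy_j^{p-1}\nabla y_j+\kappa S_{p-4}\,t}{S_{p-2}},$$

and denote its blocks by $\phi_1,\dots,\phi_k$.

**Lemma 3.1** *For all $t,z\in\mathbb R^n$:*

(i) $\langle\phi'(t)z,z\rangle\ge\frac{\kappa}{6}Y^{-2}\left(\|z\|^2+\langle\phi(t),z\rangle^2\right)$;

(ii) $\|\phi_i(t)\|\,(r_{i-1}/r_k)^{4k^2}\le2k^2Y^{-2}\sqrt{r_k}$ *for* $2\le i\le k$;

(iii) $\|\phi(t)\|\le2k^2Y^2$, *and* $\langle\phi(t),t\rangle\ge Y^2/k$ *whenever* $Y\ge2^k$.

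*Proof* Write $\phi=\psi+\kappa\omega t$ with $\omega=S_{p-4}/S_{p-2}$. Put

$$\eta_j=\frac{y_j}{Y},\qquad s_a=\sum_j\eta_j^a\in[1,k],\qquad\xi_j=\frac{\langle\nabla y_j,z\rangle}{y_j},\qquad\Xi=\Big(\sum_j\eta_j^p\xi_j^2\Big)^{1/2}.$$

Note that $Y^{-2}\le\omega\le kY^{-2}$, so $\|\kappa\omega t\|\le Y^{-2}\sqrt{r_k}\le1$.

(i) Differentiating and using the convexity of the $y_j$ gives

$$\langle\psi'z,z\rangle\ge\frac{Y^2}{s_{p-2}}\left[(p-1)\Xi^2-\frac{p-2}{s_{p-2}}\Big(\sum_j\eta_j^p\xi_j\Big)\Big(\sum_j\eta_j^{p-2}\xi_j\Big)\right].$$

By $ab\le(a+b)^2/4$ and the Cauchy–Schwarz inequality, the product of the two sums is at most

$$\Xi^2\sum_j\eta_j^{p-4}\frac{(1+\eta_j^2)^2}{4}=\Xi^2\Big[s_{p-2}+\frac14\sum_j\eta_j^{p-4}(1-\eta_j^2)^2\Big].$$

The inequality $b^a(1-b)\le1/(a+1)$ on $[0,1]$, with $b=\eta_j^2$ and $a=p/4-1$, bounds each term of the last sum by $16/p^2$. The product is thus at most $\Xi^2s_{p-2}(1+\frac1{2p})$. Hence

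$$\langle\psi'z,z\rangle\ge\frac{Y^2\Xi^2}{2k}.$$

For $a\ge p/2$, the derivative of $\log S_a$ in direction $z$ has absolute value $a|\sum_j\eta_j^a\xi_j|/s_a\le a\sqrt k\,\Xi$. Therefore

$$\langle(\omega t)'z,z\rangle\ge\omega\left(\|z\|^2-2p\sqrt k\,\Xi\|t\|\|z\|\right)\ge\frac{\|z\|^2}{2Y^2}-2k^2p^2\Xi^2,$$

where we used $\omega\|t\|^2\le k$. By the choice of $\kappa$,

$$\langle\phi'z,z\rangle\ge\frac{Y^2\Xi^2}{4k}+\frac{\kappa\|z\|^2}{2Y^2}.$$

Finally, $|\langle\psi,z\rangle|\le\sqrt k\,Y^2\Xi$, so $\|z\|^2+\langle\phi,z\rangle^2\le2kY^4\Xi^2+3\|z\|^2$. This proves (i).

(ii) We have $\|\nabla y_j\|\le ky_j$, and $y_j$ does not depend on $t_i$ when $j<i$. Thus $\|\psi_i\|\le kY^2\sum_{j\ge i}\eta_j^p$. For $j\ge i\ge2$,

$$\eta_j\le\frac{y_j}{y_{j-1}}\le\frac{r_k^{\,k+1-j}}{r_{i-1}^{\,k+2-j}}\le\frac1{r_k}\Big(\frac{r_k}{r_{i-1}}\Big)^k.$$

Consequently $\eta_j^p\le\eta_j^{4k}\le Y^{-4}(r_k/r_{i-1})^{4k^2}$. Together with the bound on $\kappa\omega t$, this gives (ii).

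(iii) The first bound follows from $\|\nabla y_j\|\le ky_j$. For the second, note that

$$\langle\nabla y_j,t\rangle=2(k+1-j)y_j(1-1/r_j)\ge0.$$

If $y_j=Y\ge2^k$, then $r_j\ge2$ and this quantity is at least $Y$. So $\langle\phi,t\rangle\ge Y^p/S_{p-2}\ge Y^2/k$. □

The next lemma recovers $\varepsilon_j$ while using only low powers of $\varepsilon$. Here a *form* is an element of $\mathbb Z[x,\varepsilon]$ that is homogeneous in $x$. Lengths and degrees treat $\varepsilon$ as an indeterminate.

**Lemma 3.2** *For $2\le j\le k$, there are forms $A_j,B_j$ of a common even degree $N_j$ in $x$, with $K<N_j\le2KmDk$, and of degree at most $m$ in $\varepsilon$, such that*

$$B_j\ge\frac{\|x\|^{N_j}}{C},\qquad A_j-\frac{\varepsilon_j}{\varepsilon}B_j=\sum_{i<j}\sum_{\lambda\in\Lambda_i}\lambda^KG_\lambda.\tag{3.4}$$

*Here the $G_\lambda$ are forms of degree $N_j-K$, and $A_j,B_j,G_\lambda$ have length at most $C$. In Case B, the number of monomials in $A_j$ and $B_j$ is bounded in terms of $k$ alone.*

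*Proof* **Step 1: lowering the degree in $\varepsilon$.** Fix $1\le i<j$ and put $q=D^{i-1}$, so that $\varepsilon_i=\varepsilon^q$. We construct a form $W$ in $\bar x^{(i)}$, of even degree $N_0\in(K,2KmD]$ and length at most $C$, with two properties. First, $W\ge\|\bar x^{(i)}\|^{N_0}/C$. Second, for $0\le l\le mqD$,

$$\varepsilon^lW=V_l+\sum_{\lambda\in\Lambda_i}\lambda^KG_{l,\lambda},\qquad\deg_\varepsilon V_l\le mq,\tag{3.5}$$

where $V_l$ and $G_{l,\lambda}$ are forms in $\bar x^{(i-1)}$ of length at most $C$.

In Case A, write $f_x(T)^K=\sum_{r=0}^mg_rT^r$ and $\lambda=f_x(\varepsilon^q)$. Put

$$h_s=\sum_{r\ge s}g_r\varepsilon^{(r-s)q},\qquad W=\Big(\sum_{s=0}^mh_s^2\Big)^{mD}.$$

The $h_s$ are Horner polynomials, and the reduction below is the one underlying the ring of a binary form [12].

We have $g_s=h_s-\varepsilon^qh_{s+1}$, with $h_{m+1}=0$. Parseval's identity and Jensen's inequality on the unit circle therefore give

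$$4\sum_sh_s^2\ge\sum_sg_s^2\ge\|x\|^{2K}.$$

This proves the lower bound on $W$, with $N_0=2KmD$.

If $l<sq$, then $\varepsilon^lh_s$ has degree less than $mq$ in $\varepsilon$. If $l\ge sq$, then

$$\varepsilon^lh_s=\varepsilon^{l-sq}\lambda^K-\sum_{r<s}g_r\varepsilon^{l-(s-r)q}.$$

Thus, modulo $\lambda^K$, multiplication by $h_s$ takes degree at most $l$ to degree at most $\max(l-q,mq)$. It multiplies the combined length of the remainder and the cofactor of $\lambda^K$ by at most $(n+1)^K+1$. Since $W$ is a sum of $(m+1)^{mD}$ products, each with $2mD$ factors $h_s$, we obtain (3.5).

In Case B, put $W=\sum_bb^{mD}$, where $b$ runs through the coordinates of $\bar x^{(i)}$. The lower bound is clear because $m$ is even. Each $b$ has a partner coordinate $a$ in $x^{(i)}$ with $\lambda=a-\varepsilon^qb\in\Lambda_i$. Write $l=sq+l'$ with $0\le l'<q$. Then $s\le mD$ and

$$\varepsilon^lb^{mD}=\varepsilon^{l'}b^{mD-s}(a-\lambda)^s.$$

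Expand in powers of $\lambda$. The terms of order less than $K$ have degree less than $Kq\le mq$ in $\varepsilon$, and together they contain at most $K$ monomials in $a,b,\varepsilon$. Both their sum and the cofactor of $\lambda^K$ have length at most $3^{mD}$. Summing over $b$ proves (3.5), with at most $Kn$ monomials in $V_l$.

**Step 2: descent.** Put $\mu=\varepsilon_j/\varepsilon$. For $i=j-1,\dots,0$, we construct forms $A,B$ in $\bar x^{(i)}$ of a common even degree $N$ such that:

- both have degree at most $mD^i$ in $\varepsilon$;
- $B\ge\|\bar x^{(i)}\|^N/C$;
- $A-\mu B$ is a combination, with forms as cofactors, of the $\lambda^K$ with $\lambda\in\Lambda_{i+1}\cup\dots\cup\Lambda_{j-1}$.

For $i=j-1$, take $(A,B)=(\mu,1)$. To pass from $i$ to $i-1$, apply (3.5) to each monomial. This gives

$$WA=\tilde A+\sum_{\lambda\in\Lambda_i}\lambda^KI_\lambda,\qquad WB=B^\circ+\sum_{\lambda\in\Lambda_i}\lambda^KJ_\lambda,$$

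where $\tilde A$ and $B^\circ$ have degree at most $mq$ in $\varepsilon$. Let $\tilde N=N+N_0$, and let $M$ be one more than the largest length of the $J_\lambda$. Put

$$Z=\Big(\sum_{\lambda\in\Lambda_i}\lambda^K\Big)\Big(\sum_bb^{\tilde N-K}\Big),\qquad\tilde B=B^\circ+MZ,$$

where $b$ now runs through the coordinates of $\bar x^{(i-1)}$. Then $\deg_\varepsilon\tilde B\le mq$ and $\tilde B\ge WB+Z$.

In Case A, the term $WB$ gives the required lower bound. In Case B, we have $\|u_i\|\le2\|\bar x^{(i-1)}\|$ and $\|\bar x^{(i-1)}\|\le\|u_i\|+2\|\bar x^{(i)}\|$. Hence

$$\tilde B\ge\frac{\|\bar x^{(i)}\|^{\tilde N}+\|u_i\|^{\tilde N}}{C}\ge\frac{\|\bar x^{(i-1)}\|^{\tilde N}}{C}.$$

Also,

$$\tilde A-\mu\tilde B=W(A-\mu B)-\sum_{\lambda\in\Lambda_i}\lambda^K(I_\lambda-\mu J_\lambda)-\mu MZ.$$

So $(\tilde A,\tilde B)$ is a valid pair for $i-1$.

Each of the fewer than $k$ steps multiplies the lengths, and the constant in the lower bound, by at most one fixed factor $C$. In Case B, each step multiplies the number of monomials by at most $Kn$ and adds a number bounded in terms of $k$. The pair for $i=0$ is the required $(A_j,B_j)$. □

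We now replace the exact coordinates $u_j$ by rational approximations. Put

$$E_1=\varepsilon,\qquad E_j(x)=\frac{\varepsilon A_j(x)}{1+B_j(x)}\ \ (j\ge2),\qquad U_j(x)=L_j(x;E_1,\dots,E_j).$$

Let $U=(U_1,\dots,U_k)$ and $\theta_j=|u_{<j}(x)|_+/|x|_+$. Then $U_1=u_1$, and (3.1) gives $\theta_2\le\dots\le\theta_k\le2$.

**Lemma 3.3** *For $2\le j\le k$, $l=0,1,2$ and all $x$,*

$$\|\nabla^l(U_j-u_j)(x)\|\le C\varepsilon\,\theta_j^{K-l}|x|_+^{1-l}.$$

*Proof* By (3.4),

$$E_j-\varepsilon_j=\varepsilon\,\frac{\sum_\lambda\lambda^KG_\lambda-\varepsilon_j/\varepsilon}{1+B_j}.$$

By (3.3), $|\lambda(x)|\le C\theta_j|x|_+$ for each $\lambda$ in the sum. Also, $\varepsilon_j/\varepsilon\le1\le\theta_j^K|x|_+^{N_j}$. So the derivatives of order $l$ of the numerator of the fraction are bounded by $C\theta_j^{K-l}|x|_+^{N_j-l}$. Since $1+B_j\ge|x|_+^{N_j}/C$, those of $1/(1+B_j)$ are bounded by $C|x|_+^{-N_j-l}$. Thus

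$$\|\nabla^l(E_j-\varepsilon_j)\|\le C\varepsilon\,\theta_j^{K-l}|x|_+^{-l},$$

and in particular $|E_j|\le1$.

Write $L_j(x;T)=M_j(T)x$. The entries of $M_j$ have degree at most $n$ and length at most $C$, and

$$U_j-u_j=\big(M_j(E_1,\dots,E_j)-M_j(\varepsilon_1,\dots,\varepsilon_j)\big)x.$$

The claim follows from the mean value theorem and the chain rule, using $\theta_i\le\theta_j\le2$ for $2\le i\le j$. □

Let $e_n$ be the last coordinate vector of $\mathbb R^{n+1}$. Define

$$H(x)=U'(x)^{\mathsf T}\phi(U(x))-e_n,$$

with components $H_0,\dots,H_n$, and put

$$G(x_1,\dots,x_n)=(H_1,\dots,H_n)(0,x_1,\dots,x_n).$$

**Lemma 3.4** *The mapping $G$ is strictly pseudomonotone on $\mathbb R^n$. It has exactly one zero $x^*$, and $\|x^*\|^{4k}\ge1/\varepsilon_k$.*

*Proof* Evaluate $r_j$, $Y$ and $\phi$ at $t=U(x)$. Lemma 3.3 gives $\|U_j-u_j\|\le C\varepsilon|u_{<j}|_+$. Hence $\sqrt{r_j}$ and $|(u_1,\dots,u_j)|_+$ agree up to a factor $1\pm C\varepsilon$. With (3.1), this yields

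$$\sqrt{r_k}\le2|x|_+,\qquad\theta_j^2\le16\,r_{j-1}/r_k.$$

Since $K-2=8k^2$ and $U_1=u_1$, Lemmas 3.1(ii) and 3.3 give

$$\sum_j\|\phi_j\|\,\|\nabla^l(U_j-u_j)\|\le C\varepsilon\,Y^{-2}\sqrt{r_k}\,|x|_+^{1-l},\qquad l=0,1,2.\tag{3.6}$$

*Pseudomonotonicity.* Suppose that $w\neq0$ and $\langle H(x),w\rangle=0$. With $z=U'(x)w$, this means $w_n=\langle\phi,z\rangle$. By (3.1) and Lemma 3.3, $\|z-(w_0,\dots,w_{n-1})\|\le C\varepsilon\|w\|$. Thus

$$\|z\|^2+\langle\phi,z\rangle^2\ge\|w\|^2/2.$$

As $u$ is linear, Lemma 3.1(i) and (3.6) with $l=2$ show that

$$\langle H'(x)w,w\rangle=\langle\phi'z,z\rangle+\sum_j\langle\phi_j,\nabla^2U_j[w,w]\rangle\ge\Big(\frac\kappa{12}-C\varepsilon\Big)\frac{\|w\|^2}{Y^2}>0.$$

By Lemma 2.2, $H$ is strictly pseudomonotone. So is $G$, which therefore has at most one zero.

*Existence.* We have $U'(x)x=U+(u-U)+(U-u)'x$ and $Y^{-2}\sqrt{r_k}\le1$. So (3.6) with $l=0,1$ gives

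$$\langle H(x),x\rangle\ge\langle\phi(U),U\rangle-2|x|_+.$$

Since $v_0\ne0$, the linear mapping $u$ is injective on the hyperplane $x_0=0$. On this hyperplane, therefore, $Y\ge r_k\ge a\|x\|^2$ for some $a>0$ depending on the parameters. By Lemma 3.1(iii), $\langle G(x),x\rangle>0$ on all sufficiently large spheres about the origin. Brouwer's theorem gives a zero $x^*$.

*Distance.* Since $u(v)=0$ and $v_n=1$, (3.6) with $l=1$ gives, for every $x$,

$$\langle H(x),v\rangle=\langle\phi,(U-u)'v\rangle-1\le-\tfrac12.$$

At $(0,x^*)$, only the component $H_0$ can be nonzero. By Lemma 3.1(iii) and $\|U'\|\le2$, it satisfies $|H_0|\le CY^2\le C\max(1,\|x^*\|)^{4k}$. Using (3.2), we get

$$\tfrac12\le|H_0||v_0|\le C\varepsilon\,\varepsilon_k\max(1,\|x^*\|)^{4k}.$$

As $C\varepsilon\le\frac12$ and $\varepsilon_k<1$, the claim follows. □

It remains to clear denominators.

**Lemma 3.5** *There is an absolute positive integer $c_0$ with the following property. Let $k,D\ge2$, $n\in\{k,2^k-1\}$ and $\beta\ge(nD)^{c_0}$ be integers. Then some $F\in\mathcal F(n,c_0n^{10}D,c_0n^7\beta)$ has exactly one zero $x^*$, and*

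$$\log_2\|x^*\|\ge\frac{\beta D^{k-1}}{4k}.$$

*If $n=2^k-1$, the number of monomials of $F$ is bounded in terms of $k$ alone.*

*Proof* The forms $A_j,B_j$ have degree $O(n^6D)$ in $x$ and $O(n^3)$ in $\varepsilon$. Put $Q=\prod_{j=2}^k(1+B_j)^n>0$. Then $Q$ and the entries of $QU$ and $Q^2U'$ belong to $\mathbb Z[x,\varepsilon]$. They have degree $O(n^8D)$ in $x$, degree $O(n^5)$ in $\varepsilon$, and length at most $C$.

The function $\kappa^{-1}S_{p-2}$ and the components of $\kappa^{-1}S_{p-2}\phi$ are integer polynomials in $t$, of degree at most $2kp=O(n^2)$ and length at most $C$. Hence the components of

$$\kappa^{-1}S_{p-2}(U)\,Q^{2kp+2}H$$

belong to $\mathbb Z[x,\varepsilon]$. They have degree $O(n^{10}D)$ in $x$, degree at most some $e=O(n^7)$ in $\varepsilon$, and length at most $C$.

Substitute $\varepsilon=2^{-\beta}$, multiply by $2^{e\beta}$, set $x_0=0$ and delete component $0$. The resulting mapping $F$ has integer coefficients bounded by $C2^{e\beta}\le2^{(e+1)\beta}$. It is $G$ times a positive function, so Lemma 3.4 applies.

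In Case B, $F$ is obtained from the $A_j,B_j$ and the coordinates by a number of additions, multiplications, differentiations and substitutions of constants that depends only on $k$. The last assertion thus follows from Lemma 3.2. □

For the opposite inequality, we use Canny's perturbation of the resultant [9].

**Lemma 3.6** *For all $n,d,\tau\ge1$, we have $\rho(n,d,\tau)\le2^{\,d^{n-1}(n\tau+6n^2d)}$.*

*Proof* Let $F\in\mathcal F(n,d,\tau)$ have a zero. Suppose first that it has two, with difference $w$, and say $w_n\ne0$. By convexity, $F$ vanishes on the segment between them. Being polynomial, it vanishes on the whole line. Applying (2.1) to all points of this line gives $\langle F,w\rangle\equiv0$.

The line meets $x_n=0$. If $n=1$, the origin is thus a zero. Otherwise $(F_1,\dots,F_{n-1})(\cdot,0)$ belongs to $\mathcal F(n-1,d,\tau)$ and has a zero. Each of its zeros gives a zero of $F$, because $\langle F,w\rangle\equiv0$. This case follows by induction on $n$.

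Now let the zero $x^*$ be unique. By (2.1), the linear homotopy from $F(x)$ to $x-x^*$ has no zero on any sphere centered at $x^*$. So $F$ has Brouwer degree one on every ball centered there. For small real $\delta$, the system $F_j(x)+\delta x_j^d=0$, $1\le j\le n$, therefore has solutions $x(\delta)$ tending to $x^*$ as $\delta\to0$.

Let $\hat F_j$ be the homogenization of $F_j$ to degree $d$, with new variable $x_0$. For fixed $i$, put

$$\mathcal R(\delta,T)=\operatorname{Res}\big(\hat F_1+\delta x_1^d,\dots,\hat F_n+\delta x_n^d,\ x_i-Tx_0\big)\in\mathbb Z[\delta,T].$$

The coefficient of $\delta^{nd^{n-1}}$ is $\operatorname{Res}(x_1^d,\dots,x_n^d,x_i-Tx_0)$, which is nonzero for $T\ne0$. Let $\mathcal R_0(T)$ be the coefficient of the lowest power of $\delta$ that occurs. Dividing $\mathcal R(\delta,x_i(\delta))=0$ by this power and letting $\delta\to0$ gives $\mathcal R_0(x_i^*)=0$.

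A root of a nonzero integer polynomial has absolute value at most the length of that polynomial. By Lemma 2.3,

$$|x_i^*|\le(d+1)^{2n^2d^{n-1}}(n+1)^{2d^n}(2^\tau+1)^{nd^{n-1}}.$$

Together with $\|x^*\|\le\sqrt n\max_i|x_i^*|$, this implies the stated bound. □

**Theorem 3.1** *There is an absolute positive integer $c$ such that, for all $n\ge2$, $d\ge cn^{10}$ and $\tau\ge d^c$,*

$$\frac{\tau}{cn^8}\Big(\frac{d}{cn^{10}}\Big)^{n-1}\le\log_2\rho(n,d,\tau)\le2n\tau d^{n-1}.$$

*In particular, $\rho(n,d,\tau)\ge2^{2^n}$ for $d=2cn^{10}$ and $\tau=d^c$.*

*Proof* Take $c=8c_0$ and put

$$k=n,\qquad D=\Big\lfloor\frac d{c_0n^{10}}\Big\rfloor,\qquad\beta=\Big\lfloor\frac\tau{c_0n^7}\Big\rfloor.$$

Then $D\ge2$, $nD\le d$ and $\beta\ge d^{c-1}\ge(nD)^{c_0}$. The mapping of Lemma 3.5 belongs to $\mathcal F(n,d,\tau)$. Each floor is at least half its argument, which gives the lower bound. The upper bound follows from Lemma 3.6 because $6nd\le\tau$. The last statement follows by substitution. □

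For a polynomial mapping $F$, define $\operatorname{enc}(F)$ as in Section 1, counting the coefficients of all components.

**Theorem 3.2** *For every $s\ge1$, there are integers $n,M$ and infinitely many pseudomonotone polynomial mappings $F$ on $\mathbb R^n$, of unbounded degree, with the following properties. Each has integer coefficients, at most $M$ monomials, and a unique zero $x^*$, and*

$$\log_2\|x^*\|\ge\operatorname{enc}(F)^s.$$

*Thus no bound of the form (1.2) holds for all solvable pseudomonotone polynomial equations.*

*Proof* Fix $k$ with $k-1>c_0s$, and put $n=2^k-1$. Apply Lemma 3.5 with $\beta=(nD)^{c_0}$ and let $D\to\infty$. The number of monomials stays bounded, so $\operatorname{enc}(F)\le a_kD^{c_0}$ with $a_k$ independent of $D$. For large $D$,

$$\log_2\|x^*\|\ge D^{k-1}\ge(a_kD^{c_0})^s.$$

Finally, $(\log_2\|x^*\|)/\beta\to\infty$, so the degrees are unbounded by Lemma 3.6. □

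## 4 Discussion

By Proposition 3.1, the divergence criterion of [5, 6] becomes a finite test for unsolvability on polynomial data. Theorem 3.1 shows how little its threshold can be improved. In fixed dimension and in the stated range of $d$ and $\tau$, pseudomonotonicity saves at most a constant factor in the logarithm of the general resultant bound. The obstruction is the position of the solution, so it affects every method that converges to a solution and rejects a problem once its iterates leave a ball.

The results concern distance, and they do not count iterations. The construction needs a growing degree, and the exponent in the condition $d\ge cn^{10}$ has not been optimized. For the doubly exponential examples of Theorem 3.1, we have no polynomial bound on the number of monomials. In the sparse encoding, Theorem 3.2 gives superpolynomial growth of $\log\|x^*\|$. We do not know whether this growth can be exponential.
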